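# The Sample Complexity of Treatment Effect Estimation with an Unknown Small Back-Door Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adjusting for any back-door set identifies a treatment effect, and the smallest such set can be tiny even when treatment and outcome each depend on very many covariates. We ask whether an unknown back-door set of size $k$ among $p$ covariates makes the effect estimable from about $k\log p$ samples. We answer this for a linear outcome model with subgaussian cohorts. Without auxiliary data the answer is no: consistent estimation needs $p^{1-o(1)}$ units even when $k=1$. However, almost none of these units need an outcome. Given only the covariates of $O(p)$ untreated units, $O(k\log p)$ fully observed units suffice to select $k$ covariates with arbitrarily small fixed bias and to estimate the effect on the treated. Both sample sizes are optimal up to constants for $k\le p^{1/2-\gamma}$, $\gamma>0$. The guarantee allows dense outcome and treatment models and any number of colliders. It uses neither faithfulness nor a minimum signal strength.

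## 1 Introduction

Suppose we want the effect of a treatment $T$ on an outcome $Y$, and we observe pretreatment covariates $X\in\mathbb R^p$ that form an admissible set. Adjusting for all of them by least squares takes at least $p$ samples, although a much smaller subset may block every back-door path.

Greenewald, Katz-Rogozhnikov and Shanmugam (2021) proposed making the sample complexity depend on the size of an unknown admissible subset, and only logarithmically on $p$. They achieved this for one particular subset, the parents of $Y$. Shortreed and Ertefaie (2017) had approached selection through the treatment model.

The smallest back-door set need not resemble either parent set. In Figure 1, both parent sets have about $p/2$ members. Yet in the first graph it is enough to adjust for $X_p$. In the second no adjustment is needed, and adjusting for the collider $X_p$ creates bias. In particular, a superset of a back-door set need not be admissible, so selecting generously is not safe.

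$$T\leftarrow X_A\leftarrow X_p\rightarrow X_B\rightarrow Y\qquad\qquad T\leftarrow X_A\rightarrow X_p\leftarrow X_B\rightarrow Y$$

*Figure 1: A common cause (left) and a collider (right). Both graphs also contain $T\to Y$. The blocks $X_A$ and $X_B$ consist of many individually weak covariates.*

We determine when a general small back-door set can be exploited.

**Contributions:** Suppose we observe $(X,Y)$ for $n$ units per cohort, and $X$ alone for $N$ further untreated units, for instance from a registry.

- For each fixed accuracy, $n=O(k\log p)$ and $N=O(p)$ suffice to select an adjustment set and estimate the effect (Theorem 2).
- Neither order can be reduced (Theorem 3). If a small set is admissible only through cancellation, order $\sqrt p$ outcomes are needed even when $N=\infty$.
- If $n+N\le p^{1-\gamma}$, no estimator is uniformly consistent, even for $k=1$ (Theorem 4).

The algorithm of Theorem 2 uses exhaustive search. With a more accurate covariance, a simpler estimator has error $O(k\sqrt{\log p/n})$ and runs in polynomial time for fixed $k$ (Theorem 1).

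**Prior Work:** Guarantees logarithmic in $p$ are known when the outcome model, the treatment model, or both are sparse (Belloni et al., 2014; Athey et al., 2018; Bradic, Wager and Zhu, 2019; Wang and Shah, 2020). Bradic, Chernozhukov, Newey and Zhu (2019) treat approximate sparsity, and Gu (2026) treats general learners. All of these need at least one of the two models to be learnable. In Figure 1 neither is.

For dense models, Celentano and Wainwright (2023) obtain consistency with known covariance and $n$ proportional to $p$. For the related problem of estimating explained variance, order $\sqrt p$ samples suffice with known covariance, and nearly $p$ are needed without it (Kong and Valiant, 2018; Verzelen and Gassiat, 2018). Theorem 2 takes the first threshold down to $k\log p$ for treatment effects. Theorem 4 shows that the second survives a back-door set of size one.

Conditional independence tests can find adjustment sets smaller than the parent sets (De Luna et al., 2011; Entner et al., 2013). The closest finite-sample result is by Choo et al. (2024) for discrete variables, and its sample size is exponential in the total number of covariates. We know of no earlier logarithmic guarantee for general back-door sets with dense models.

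Our algorithm borrows the energy increment argument of weak regularity lemmas (Frieze and Kannan, 1999; Trevisan et al., 2009). It also uses a principle from communication complexity, that two rectangles must agree where they intersect (see Yannakakis, 1991).

**Notation:** $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm. Subscripted sets select rows and columns, and a colon selects all of them. Constants $C,c>0$ depend only on $K$ in Assumption 2 unless stated otherwise. We take $p\ge2$ and $k\ge1$.

## 2 Treatment Effects and Blocking Sets

Let $T\in\{0,1\}$ and $Y=Y_T$. The average effect on the treated (ATT) is $\tau=E[Y_1-Y_0\mid T=1]$. All sampled units are independent.

**Assumption 1 (Linearity).** $E[Y_0\mid X,T]=b_0+b^TX$ for some $b_0\in\mathbb R$ and $b\in\mathbb R^p$.

This includes admissibility of $X$ for the mean of $Y_0$. Define
$$\Sigma=\mathrm{Cov}(X\mid T=0),\qquad g=\mathrm{Cov}(X,Y\mid T=0)=\Sigma b,$$
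$$h=E[X\mid T=1]-E[X\mid T=0],\qquad \Delta=E[Y\mid T=1]-E[Y\mid T=0].$$

**Assumption 2 (Subgaussianity).** For some $K\ge1$, within each cohort, the centered versions of $Y$ and of $v^TX$ for unit $v$ have squared $\psi_2$ norm at most $K$. Moreover $\Sigma\succeq K^{-1}I$ and $\|h\|\le K$.

Put $a=\Sigma^{-1}h$, the coefficient vector of the linear balancing weights. Assumption 2 gives $\Sigma\preceq KI$ and $\|a\|,\|b\|\le K^2$.

For $S\subseteq[p]$ let $L_S=\Sigma_{:S}\Sigma_{SS}^{-1}\Sigma_{S:}$, with $L_\emptyset=0$. Then $\Sigma-L_S$ is the partial covariance given $X_S$. The effect and its linear adjustment for $S$ are
$$\tau=\Delta-a^T\Sigma b,\qquad \tau(S)=\Delta-h_S^T\Sigma_{SS}^{-1}g_S=\Delta-a^TL_Sb.\tag{1}$$

**Definition 1 (Blocking set).** $S$ is *blocking* if $(\Sigma-L_S)_{ij}=0$ whenever $a_i\ne0$ and $b_j\ne0$.

By (1), every blocking set has $\tau(S)=\tau$. The rows and columns of $\Sigma-L_S$ indexed by $S$ vanish, so $\mathrm{supp}(b)$ and $\mathrm{supp}(a)$ are always blocking. The definition therefore covers sparse outcome models with any design satisfying Assumption 2. It also covers general back-door sets (Pearl, 2009).

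**Lemma 1.** *Consider a causal DAG in which $X$ contains the parents of $T$, the parents of $Y$ other than $T$, and no descendant of $T$ or $Y$. Suppose Assumption 1 holds and $X$ is nondegenerate Gaussian. Then every back-door set $S\subseteq[p]$ is blocking, whatever the treatment mechanism.*

The proof is in Supplement A. Our upper bounds use only Definition 1 and do not need Gaussianity.

## 3 Oracle ATT

We first suppose that an oracle supplies $\Sigma$, exactly or to high precision. Given a matrix $\hat\Sigma$, define $\hat L_S$ by substituting it for $\Sigma$.

Call a symmetric $\hat\Sigma$ *$\delta$-accurate* if its eigenvalues lie in $[1/(2K),2K]$ and
$$\|\hat\Sigma-\Sigma\|,\quad\max_S\|\hat L_S-L_S\|,\quad\|\hat\Sigma^{-1}h-a\|,\quad\|\hat\Sigma^{-1}g-b\|$$
are all at most $\delta$. We always take $\hat\Sigma$ independent of the fully observed units.

From a batch of $m\ge4$ units per cohort we form *pilot estimates*:

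- $\hat\Delta$ is the difference of the outcome means.
- $\hat h$ is the treated covariate mean minus the covariate mean of the first half of the controls.
- $\hat g$ averages $\frac12(X-X')(Y-Y')$ over disjoint pairs from the second half of the controls.

Set $\hat a=\hat\Sigma^{-1}\hat h$ and $\hat b=\hat\Sigma^{-1}\hat g$. These are independent given $\hat\Sigma$. They are poor estimates in norm, but accurate in any fixed direction.

**Lemma 2.** *(i) If $0<\delta\le1$ and $N\ge Cp/\delta^2$, the auxiliary sample covariance is $\delta$-accurate with probability at least $1-1/(2p)$.*

*(ii) Fix a $\delta$-accurate $\hat\Sigma$, a vector $w$, and $1\le x\le m$. Let $r=\delta+C\sqrt{x/m}$. Each of the following fails with probability at most $e^{-x}$:*
$$|w^T(\hat a-a)|\le r\|w\|,\qquad|w^T(\hat b-b)|\le r\|w\|,\qquad|\hat\Delta-\Delta|\le r.$$

The proof is in Supplement B.

If one of two sets is admissible, their union need not be. We instead take a union of *matrix entries*. Let
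$$Z_S=\{(i,j):|(\hat\Sigma-\hat L_S)_{ij}|\le2\delta\},$$
and let $M^{S,S'}$ equal $\hat\Sigma$ on $Z_S\cup Z_{S'}$ and zero elsewhere. Define
$$\hat\tau_{\rm or}=\min_{|S|\le k}\ \max_{|S'|\le k}\ \big(\hat\Delta-\hat a^TM^{S,S'}\hat b\big),$$
with pilots from all $n$ units per cohort. Given the pilots, this takes time $p^{O(k)}$.

**Theorem 1 (Oracle estimation error).** *Suppose Assumptions 1 and 2 hold and some blocking set has size at most $k$. Let $\hat\Sigma$ be $\delta$-accurate with $0\le\delta\le1/p$, and let $n\ge Ck\log p$. With probability at least $1-1/p$,*
$$|\hat\tau_{\rm or}-\tau|\le Ck\sqrt{\frac{\log p}{n}}+C\sqrt k\,\delta.$$

*Proof.* Let $S^*$ be the blocking set. Fix $S'$ and write $M=M^{S^*,S'}=M^{S',S^*}$. The set $Z_{S^*}$ contains $\mathrm{supp}(a)\times\mathrm{supp}(b)$. Hence $a^TMb=a^T\hat\Sigma b$, which is within $C\delta$ of $a^T\Sigma b$.

Each $\hat L_S$ has rank at most $k$ and norm at most $2K$, so
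$$\|M\|_F\le\|\hat L_{S^*}\|_F+\|\hat L_{S'}\|_F+2\delta p\le C\sqrt k.$$

Apply Lemma 2 to $\hat b$ along every row of $M$. Then, conditionally on $\hat b$, apply it to $\hat a$ along $M\hat b$. With $x=Ck\log p$, a union bound covers all $S'$ and $\hat\Delta$. We obtain $\|M(\hat b-b)\|\le r\|M\|_F$ and
$$|\hat a^TM\hat b-a^TMb|\le r\|M\hat b\|+\|a\|\,\|M(\hat b-b)\|\le Cr\sqrt k.$$

Thus the whole row and the whole column indexed by $S^*$ in the min–max are within $Cr\sqrt k$ of $\tau$. The row bounds $\hat\tau_{\rm or}$ from above and the column bounds it from below. ∎

By Lemma 2, $N=Cp^3$ auxiliary units can replace the oracle, and order $k^2\log p$ outcomes give any fixed accuracy. We next reduce both numbers to their optimal orders.

## 4 Back-Door Variable Selection

Suppose $\Sigma=L_S$ on a rectangle $A\times B$ and $\Sigma=L_{S'}$ on $A'\times B'$. Then $L_S=L_{S'}$ on the intersection. If vectors supported on the intersection can imitate $a$ and $b$, the two adjustments must agree.

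The true supports cannot be learned from so few outcomes, so we cannot inspect this intersection. We instead keep working vectors $\bar a,\bar b$ and propose a rectangle compatible with them. If it meets the true rectangle poorly, it exposes a direction in which a working vector is wrong. Only boundedly many such corrections can occur.

Fix $\eta\in(0,1/2]$ and set $\delta=\eta^5$.

**Probes.** For each $J\subseteq[p]$ with $1\le|J|\le2k$, choose an $\eta^3$-net of the unit sphere of $\mathbb R^J$ with at most $(3/\eta^3)^{|J|}$ points. Let $\mathcal U$ consist of the vectors $u=\hat\Sigma_{:J}z/(2K)$ with $z$ in these nets. Then $\log|\mathcal U|\le Ck\log(p/\eta)$, and $\|u\|\le1$ when $\hat\Sigma$ is $\delta$-accurate.

For $x\in\mathbb R^p$ define the truncation
$$u[x]_i=u_i\,\mathbf 1\{\eta|u_i|\le|x_i|\}.$$
On the deleted coordinates $|u_ix_i|\le\eta u_i^2$, so
$$|(u-u[x])^Tx|\le\eta.\tag{2}$$

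**Definition 2 (Candidate).** A set $A'$ *covers* $x$ if
$$|u^Tx|\le K^2\|u[x]_{A'}\|+3\eta\quad\text{for all }u\in\mathcal U.$$
A triple $(S',A',B')$ is a *candidate* for $(\bar a,\bar b)$ if $|S'|\le k$, $A'$ covers $\bar a$, $B'$ covers $\bar b$, and
$$\|(\hat\Sigma-\hat L_{S'})_{A'B'}\|\le2\delta.\tag{3}$$

**Tests.** Each $u\in\mathcal U$ gives three vectors:
$$u,\qquad u[x],\qquad\big(\,|u[x]_i|\,\mathrm{sign}(x_i)\,\mathbf 1\{i\in A'\}\,\big)_{i\le p}.\tag{4}$$
Let $\mathcal W(x,A')$ contain the nonzero ones, normalized to unit length, together with their negatives.

**Algorithm 1.** Let $\hat\Sigma$ be the auxiliary sample covariance. Divide the fully observed units into $R=\lfloor2K^4\eta^{-4}\rfloor+1$ batches of $\lfloor n/R\rfloor$ units per cohort. Start from $\bar a=\bar b=0$. In each round:

1. Choose a candidate $(S',A',B')$ by any fixed rule. If there is none, use $(\emptyset,\emptyset,\emptyset)$.
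2. Compute the pilots from the next batch.
3. If some $w\in\mathcal W(\bar a,A')$ has $w^T(\hat a-\bar a)>2\eta^2$, replace $\bar a$ by $\bar a+\eta^2w$ and end the round.
4. If some $w\in\mathcal W(\bar b,B')$ has $w^T(\hat b-\bar b)>2\eta^2$, replace $\bar b$ by $\bar b+\eta^2w$ and end the round.
5. Otherwise stop. Return $\hat S=S'$ and $\hat\tau=\hat\Delta-\bar a^T\hat L_{\hat S}\bar b$.

If the batches run out, return $\emptyset$ and $0$.

### 4.1 Theoretical Analysis

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and some blocking set has size at most $k$. Let $\epsilon\in(0,1)$ and $\eta=c\epsilon$, and suppose*
$$n\ge C\epsilon^{-8}\,k\log(p/\epsilon),\qquad N\ge C\epsilon^{-10}\,p.$$
*With probability at least $1-1/p$, Algorithm 1 returns a set of size at most $k$ and an estimate satisfying*
$$|\tau(\hat S)-\tau|\le\epsilon,\qquad|\hat\tau-\tau|\le\epsilon.$$

**Remark 1.** The selected set need not be blocking, and $\bar a,\bar b$ need not be close to $a,b$ in norm. What the algorithm certifies is the adjustment bias.

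**Remark 2.** We do not claim that the powers of $\epsilon$ are optimal.

*Proof of Theorem 2.* Let $S^*$ be the blocking set, $A=\mathrm{supp}(a)$ and $B=\mathrm{supp}(b)$. The argument has four steps:

0. Show that the algorithm stops with all its tests accurate.
1. Show that the final triple is a candidate.
2. Imitate $a$ and $b$ by vectors supported on $A\cap A'$ and $B\cap B'$.
3. Compare the two adjustments using these vectors.

**Step 0:** By Lemma 2(i), $\hat\Sigma$ is $\delta$-accurate except with probability $1/(2p)$. Condition on such a $\hat\Sigma$.

Each round has at most $12|\mathcal U|$ tests, all determined before its batch is read. Apply Lemma 2(ii) with $x=\log(26pR|\mathcal U|)\le Ck\log(p/\eta)$. We have $\delta\le\eta^2/2$, and the batch size is at least a large constant times $\eta^{-4}x$. So, except with probability $1/(2p)$, in every round
$$|w^T(\hat a-a)|\le\eta^2,\qquad|w'^T(\hat b-b)|\le\eta^2,\qquad|\hat\Delta-\Delta|\le\eta^2$$
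for all $w\in\mathcal W(\bar a,A')$ and $w'\in\mathcal W(\bar b,B')$. Work on this event.

An update of $\bar a$ has $w^T(a-\bar a)>\eta^2$. It therefore lowers $\|a-\bar a\|^2$ by more than $2\eta^4-\eta^4=\eta^4$. The same holds for $\bar b$. The sum of the two squared errors starts at most $2K^4$, so the algorithm stops within $R$ rounds.

From now on all quantities refer to the last round. No test triggered an update, so every vector $w$ in (4), formed with $x=\bar a$, satisfies
$$|w^T(a-\bar a)|\le3\eta^2\|w\|.\tag{5}$$
The same is true for $b$, $\bar b$ and $B'$.

**Step 1:** We check that $(S^*,A,B)$ is a candidate. Since $(\Sigma-L_{S^*})_{AB}=0$, accuracy of $\hat\Sigma$ gives (3). By (2) and (5),
$$|u^T\bar a|\le\eta+|u[\bar a]^T\bar a|\le\eta+3\eta^2+|u[\bar a]^Ta|\le3\eta+K^2\|u[\bar a]_A\|.$$
Thus $A$ covers $\bar a$, and likewise $B$ covers $\bar b$. A candidate exists, so the triple $(S',A',B')$ chosen in the last round is one.

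**Step 2:** Let $I=A\cap A'$ and fix $u\in\mathcal U$. Let $w$ be the third vector in (4), and put $v=\|w\|=\|u[\bar a]_{A'}\|$.

On the support of $w$, the signs of $w_i$ and $\bar a_i$ agree and $|\bar a_i|\ge\eta|w_i|$. Hence $w^T\bar a\ge\eta v^2$. Only coordinates in $I$ contribute to $w^Ta$, so $w^Ta\le K^2\|u_I\|$. By (5),
$$\eta v\,(v-3\eta)\le K^2\|u_I\|.$$
Treating $v\le4\eta$ and $v>4\eta$ separately gives $v\le4\eta+K^2\eta^{-2}\|u_I\|$. Since $A'$ covers $\bar a$, another use of (5) yields
$$|u^Ta|\le3\eta^2+3\eta+K^2v\le C\eta+C\eta^{-2}\|u_I\|.\tag{6}$$

Let $J=S^*\cup S'$. If $J$ is empty the theorem is immediate, so assume it is not. Replacing a unit vector $z\in\mathbb R^J$ by its nearest net point moves $\hat\Sigma_{:J}z/(2K)$ by at most $\eta^3$. This changes each side of (6) by at most $C\eta$. By homogeneity,
$$z^T\hat\Sigma_{J:}a\le C\eta\|z\|+C\eta^{-2}\|\hat\Sigma_{IJ}z\|\qquad\text{for all }z\in\mathbb R^J.$$
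The right side is the support function of the compact convex set
$$\{e+\hat\Sigma_{J:}\tilde a:\ \|e\|\le C\eta,\ \ \mathrm{supp}(\tilde a)\subseteq I,\ \ \|\tilde a\|\le C\eta^{-2}\}.$$
That set therefore contains $\hat\Sigma_{J:}a$. In other words, there is a vector $\tilde a$ supported on $A\cap A'$ with
$$\|\tilde a\|\le C\eta^{-2},\qquad\|\hat\Sigma_{J:}(a-\tilde a)\|\le C\eta.\tag{7}$$
The same argument gives $\tilde b$ supported on $B\cap B'$, with the corresponding bounds.

**Step 3:** Let $S$ be either $S^*$ or $S'$. Recall that
$$x^T\hat L_Sy=(\hat\Sigma_{S:}x)^T\hat\Sigma_{SS}^{-1}(\hat\Sigma_{S:}y).\tag{8}$$
Since $S\subseteq J$, (7) and (8) give $|a^T\hat L_Sb-\tilde a^T\hat L_S\tilde b|\le C\eta$.

The supports of $\tilde a$ and $\tilde b$ lie within both rectangles. So for both choices of $S$, (3) and (7) give
$$|\tilde a^T(\hat\Sigma-\hat L_S)\tilde b|\le2\delta\cdot C\eta^{-4}\le C\eta.$$
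Both $a^T\hat L_{S^*}b$ and $a^T\hat L_{S'}b$ are thus within $C\eta$ of the same number $\tilde a^T\hat\Sigma\tilde b$. Replacing $\hat L_S$ by $L_S$ costs at most $C\delta$. By (1), $|\tau(S')-\tau|\le C\eta$.

Finally, apply (5) to the probes built from $S'$. The usual net bound gives $\|\hat\Sigma_{S':}(a-\bar a)\|\le C\eta^2$, and likewise for $b$. By (8) and the bound on $\hat\Delta$, we get $|\hat\tau-\tau(S')|\le C\eta^2$. Taking $c$ small enough completes the proof. ∎

### 4.2 Implication for Effect Estimation

**Corollary 1.** *Fix $K$ and let $p\to\infty$. The effect can be estimated consistently, uniformly over the models of Theorem 2, whenever*
$$\frac{n}{k\log p}\to\infty\qquad\text{and}\qquad\frac{n+N}{p}\to\infty.$$

*Proof.* Move half of the fully observed controls to the auxiliary sample, and apply Theorem 2 with $\epsilon\to0$ slowly enough. ∎

**Remark 3 (Comparisons).** Greenewald et al. (2021) need at least order $s\log p$ outcomes per cohort, where $s$ counts the parents of $Y$, and they need a lower bound on the nonzero coefficients. We can always take $k\le s$. In Figure 1, $k=1$ while $s\approx p/2$.

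**Remark 4 (Other effects).** With several treatments, the theorem applies to each treated cohort against the same controls. With a constant effect, $\tau$ is also the average treatment effect (ATE). If the cohorts share a covariance and the assumptions also hold for $Y_1$, exchanging their roles estimates the effect on the controls. Weighting the two effects by the cohort proportions then gives the ATE.

## 5 Lower Bounds

Let $\mathcal P_k$ be the class of models that satisfy Assumptions 1 and 2 with $K=8$ and have a blocking set of size at most $k$. Accuracy $\epsilon$ is *unattainable* on a class if every estimator errs by at least $\epsilon$ with probability at least $1/3$ under some member.

Our hard instances have Gaussian cohorts, logistic propensities and constant effects, so the bounds also hold for the ATE. Their blocking sets are back-door sets in DAGs without hidden variables.

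**Theorem 3.** *There is an absolute $c>0$ such that, for every $\gamma\in(0,1/2)$ and all large $p$, accuracy $1/32$ is unattainable in each of the following cases.*

*(a) On $\mathcal P_k$, if $k\le p^{1/2-\gamma}$ and $n\le c\gamma k\log p$, for any $N$.*

*(b) On $\mathcal P_1$, if $n\le c\sqrt p$ and $N\le cp$.*

*(c) If $n\le c\sqrt p$, for any $N$, when the blocking condition is replaced by the requirement that $(Y_0,Y_1)\perp T\mid X_S$ for some $|S|\le1$.*

Parts (a) and (b) match the two sample sizes of Theorem 2. Part (a) is the standard sparse mixture bound (compare Cai and Guo, 2017). Part (c) shows that a small subset that is merely admissible, and hence $c$-equivalent to $X$ in Pearl's sense, does not give logarithmic sample complexity.

The next result applies even if every unit has an outcome.

**Theorem 4.** *For every $\gamma\in(0,1)$ there is $\epsilon_\gamma>0$ such that, for all large $p$, accuracy $\epsilon_\gamma$ is unattainable on $\mathcal P_1$ whenever $n+N\le p^{1-\gamma}$.*

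The proofs are in Supplements C and D. For $k\le p^{1/2-\gamma}$, the two conditions of Corollary 1 are thus of the right order: the first up to a constant, the second up to a factor $p^{o(1)}$.

## 6 Conclusion

A small back-door set barely reduces the number of units needed to estimate a treatment effect. It does reduce the number of outcomes and treated units to order $k\log p$, provided order $p$ untreated covariate records are available. Two questions remain open: the optimal dependence on the accuracy, and whether these sample sizes can be attained in time polynomial in both $p$ and $k$.

---

# Supplementary Materials

## A Proof of Lemma 1

Let $P$ and $Q$ index the covariate parents of $T$ and $Y$. Since $E[Y_0\mid X]$ depends only on $X_Q$, we have $\mathrm{supp}(b)\subseteq Q$.

By Gaussianity, $X=GX_P+\xi$ for some matrix $G$, with $\xi$ independent of $X_P$. The treatment depends only on $X_P$ and independent noise, so $\xi$ is independent of $(X_P,T)$. Hence $h=Gh_P$ and $\Sigma_{:P}=G\Sigma_{PP}$. It follows that $h=\Sigma_{:P}\Sigma_{PP}^{-1}h_P$, so $\mathrm{supp}(a)\subseteq P$.

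Suppose some $i\in P\setminus S$ and $j\in Q\setminus S$ were equal, or were joined by a path that is open given $S$. Such a path avoids $T$ and $Y$, because neither has a descendant in $X$. Adding $T\leftarrow i$ and $j\to Y$ would then give an open back-door path. Therefore the two sets are disjoint and $X_{P\setminus S}\perp X_{Q\setminus S}\mid X_S$.

For $j\in Q\setminus S$ we can thus write $X_j=\beta^TX_S+\xi_j$, with $\xi_j$ independent of $X_{S\cup P}$, and hence of $(X_{S\cup P},T)$. Within the control cohort, $\xi_j$ remains uncorrelated with $X_{S\cup P}$. So $(\Sigma-L_S)_{ij}=0$ for all $i\in P$. For $j\in S$ this holds automatically. ∎

## B Proof of Lemma 2

(i) For $N\ge p$, the sample covariance of subgaussian vectors satisfies $\|\hat\Sigma-\Sigma\|\le C\sqrt{p/N}$ with probability at least $1-e^{-p}\ge1-1/(2p)$ (Vershynin, 2018, Section 4.7).

Once this error is below $1/(2K)$, all principal submatrices of $\Sigma$ and $\hat\Sigma$ have eigenvalues in $[1/(2K),2K]$. The identity $\hat M^{-1}-M^{-1}=\hat M^{-1}(M-\hat M)M^{-1}$ then bounds all four quantities in the definition by $C\|\hat\Sigma-\Sigma\|$, uniformly in $S$.

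(ii) Write
$$w^T(\hat b-b)=w^T(\hat\Sigma^{-1}g-b)+(\hat\Sigma^{-1}w)^T(\hat g-g).$$
The first term is at most $\delta\|w\|$ in absolute value. The second averages order $m$ independent centered variables with $\psi_1$ norm at most $C\|w\|$. Bernstein's inequality (Vershynin, 2018, Corollary 2.8.3) bounds it by $C\|w\|\sqrt{x/m}$ with probability at least $1-e^{-x}$. The arguments for $\hat a$ and $\hat\Delta$ are the same. ∎

## C Proof of Theorem 3

**A Gaussian family.** Given $(\Sigma,h,g)$ with $g^T\Sigma^{-1}g<1$, let $T$ be a fair coin and let $X\mid T=t\sim\mathcal N(th,\Sigma)$. Put $b=\Sigma^{-1}g$ and
$$Y_t=t\tau+b^TX+\varepsilon,\qquad\tau=-h^Tb,$$
where $\varepsilon\sim\mathcal N(0,1-g^Tb)$ is independent of $(X,T)$. Then
$$(X,Y)\mid T=t\ \sim\ \mathcal N\left(\begin{pmatrix}th\\0\end{pmatrix},\begin{pmatrix}\Sigma&g\\g^T&1\end{pmatrix}\right).\tag{9}$$
The propensity is logistic in $a^TX$. In all our instances, $\Sigma$ has eigenvalues in $[1/2,2]$ and $\|h\|\le1$, so Assumption 2 holds with $K=8$.

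Let $S$ be blocking, and put $A=\mathrm{supp}(a)\setminus S$ and $B=\mathrm{supp}(b)\setminus S$. Among controls, $X_A\perp X_B\mid X_S$. The treated law is a tilt of the control law by a function of $X_{A\cup S}$, so this independence also holds in the population. The model therefore factorizes over a DAG in which $S$ precedes $A$ and $B$, no edge joins $A$ to $B$, and the other covariates come last. In this DAG, $S$ is a back-door set.

**Reduction to testing.** Suppose two priors have constant effects that differ by $2\epsilon$, and their data mixtures are within total variation $1/3$. Then accuracy $\epsilon$ is unattainable, by Le Cam's argument. We compare each mixture with a common reference law, using $\mathrm{TV}\le\frac12\sqrt{\chi^2}$.

**Hidden directions.** The following calculation is standard (see Diakonikolas et al., 2017). In each case below, a unit's record splits as $(V,W)$. Under the reference, $W$ is standard Gaussian and independent of $V$. The alternative indexed by a unit vector $s$ changes only the conditional law of $s^TW$ given $V$.

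The likelihood ratio is then $\Lambda(V,s^TW)$, with $E_0[\Lambda\mid V]=1$. In each case $(V,s^TW)$ has a fixed nondegenerate Gaussian law with $\mathrm{Var}(s^TW)\le1$. After whitening by the reference, its covariance has eigenvalues below $2$. So $E_0\Lambda^2$ is bounded by an absolute constant.

Put $\varrho=s^Ts'$. Expanding in Hermite polynomials gives
$$E_0[\Lambda(V,s^TW)\Lambda(V,s'^TW)]=1+\sum_{j\ge1}c_j\varrho^j,\qquad c_j\ge0,\quad\sum_jc_j\le C.$$
This is at most $e^{C|\varrho|}$. If $\Lambda$ is even in its last argument, then $c_1=0$ and it is at most $e^{C\varrho^2}$.

For auxiliary units, $\Lambda=1$ in (a) and (c), and $\Lambda$ is even in (b). For independent draws $s,s'$ from the prior, therefore,
$$1+\chi^2\le E\exp(Cn|\varrho|+CN\varrho^2),\tag{10}$$
where the last term is present only in (b).

**Part (a).** Take $\Sigma=I$ and $V=Y$. The reference has $h=g=0$, so $\tau=0$.

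For the alternatives, pick one coordinate uniformly from each of $k$ disjoint groups of size $\lfloor p/k\rfloor$. Let $s$ equal $k^{-1/2}$ on these coordinates and zero elsewhere, and set $h=g=s/2$. The support of $s$ is blocking and $\tau=-1/4$.

Since $k\varrho$ is binomial with parameters $k$ and $1/\lfloor p/k\rfloor$, the bound (10) is at most $\exp(2k^2p^{-1}e^{Cn/k})$. This tends to $1$ when $c$ is small.

**Part (b).** Let $d$ be the largest even integer below $p$. Define vectors supported on the first $d$ coordinates by
$$f=d^{-1/2}(1,\dots,1),\qquad s=d^{-1/2}(\sigma_1,-\sigma_1,\dots,\sigma_{d/2},-\sigma_{d/2}),$$
where the $\sigma_i$ are independent uniform signs. For $\beta\in\{0,1/4\}$ set
$$\Sigma=I+\tfrac12(fe_p^T+e_pf^T)-\beta ss^T,\qquad a=\tfrac12(f+s),\qquad b=\tfrac12(f-s),$$
with $h=\Sigma a$ and $g=\Sigma b$.

The supports of $a$ and $b$ are disjoint. Between them, $\Sigma_{ij}=\beta/d$ and $(L_{\{p\}})_{ij}=1/(4d)$. So $\emptyset$ is blocking when $\beta=0$, and $\{p\}$ is blocking when $\beta=1/4$. These are the two graphs of Figure 1. The effects $\tau=-\beta/4$ differ by $1/16$.

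Take $V=(X_p,f^TX,Y)$, omitting $Y$ for auxiliary units. Its law depends on neither $s$ nor $\beta$. Let $W$ be the component of $X$ orthogonal to $f$ and $e_p$. Both priors then have the same reference law.

The variable $\sqrt p\,\varrho$ is uniformly subgaussian. So (10) is as close to $1$ as desired when $n\le c\sqrt p$ and $N\le cp$ with $c$ small.

**Part (c).** Take $\Sigma=I$, $V=(X_p,Y)$, and $s$ as in (b). The reference has $h=g=e_p/2$. Then $\tau=-1/4$ and $(Y_0,Y_1)\perp T\mid X_p$.

The alternatives have $h=(e_p-s)/2$ and $g=(e_p+s)/2$. Then $h^Tb=0$, so $\tau=0$ and $(Y_0,Y_1)\perp T$. The bound (10) is again close to $1$. ∎

## D Proof of Theorem 4

We build two models that differ only far along chains of hidden directions, and show that the data carry almost no information that far.

Giving the estimator more data only helps it. So assume there are $\lceil p^{1-\gamma}\rceil$ fully observed units per cohort, $\nu$ in total. Let $\ell=\lceil1/\gamma\rceil+1$ and $\rho=1/10$. Constants in this section may depend on $\gamma$.

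**Step 0: Two small models.** We specify a covariance matrix by a weighted graph. Edge weights are covariances, and nonadjacent nodes are uncorrelated. The nodes are:

- a special covariate $X_p$;
- two hubs $P,Q$, each adjacent to $X_p$;
- six chains $\mathsf T,\mathsf Y,\mathsf P_1,\mathsf P_2,\mathsf Q_1,\mathsf Q_2$, each with $\ell$ nodes at depths $1,\dots,\ell$;
- two connectors $O_1,O_2$.

The first nodes of $\mathsf P_1,\mathsf P_2$ are adjacent to $P$. Those of $\mathsf Q_1,\mathsf Q_2$ are adjacent to $Q$. All edges so far, including those within chains, have weight $\rho$. The connectors have variance $9/8$, and the other nodes have variance $1$.

Connectors attach to the last nodes of chains. In both models, $O_1$ attaches to $\mathsf T$ and $O_2$ attaches to $\mathsf Y$, with weight $1/100$. In addition:

- In Model 0, $O_1$ attaches to $\mathsf P_1$ and $O_2$ attaches to $\mathsf Q_2$, with weight $r_0$.
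- In Model 1, each $O_i$ attaches to both $\mathsf P_i$ and $\mathsf Q_i$, with weight $r_1$.

We take $|r_0|,|r_1|\le1/100$, so both covariance matrices are diagonally dominant. In both models let
$$h=\rho\,e_{\mathsf T}+\zeta e_p,\qquad g=\rho\,e_{\mathsf Y}+\zeta e_p,$$
where $e_{\mathsf T}$ and $e_{\mathsf Y}$ indicate the first nodes of those chains. It remains to choose $r_0,r_1$ and $\zeta$.

*Model 0.* Let $A_0=\mathsf T\cup\{O_1,P\}\cup\mathsf P_1\cup\mathsf P_2$. Let $a^0$ be supported on $A_0$ and solve $\Sigma_{A_0A_0}a^0_{A_0}=\rho e_{\mathsf T}$. The only neighbor of $A_0$ outside it is $X_p$. So $\Sigma a^0=h$ provided that $\zeta=y_0(r_0):=\rho a^0_P$.

*Model 1.* Let $A_1=\mathsf T\cup\{O_1\}\cup\mathsf P_1\cup\mathsf Q_1$, and define $a^1$ in the same way. By symmetry, $a^1$ takes a common value at the first nodes of $\mathsf P_1$ and $\mathsf Q_1$. Call it $-y_1(r_1)$. If $\zeta=y_1(r_1)$, then $\Sigma(a^1+\zeta e_p)=h$, because the two contributions at each hub cancel.

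The sets $A_0$ and $A_1$ induce trees. For a positive definite matrix supported on a tree, cofactor expansion expresses each entry of the inverse as a signed product of the weights along the connecting path, times a ratio of positive principal minors. Hence $y_0$ and $y_1$ are continuous, odd, and nonzero away from zero. We can therefore choose $r_0,r_1$ so that
$$y_0(r_0)=y_1(r_1)=\zeta\in(0,\rho],$$
with $\zeta$ depending only on $\ell$.

Both graphs have the symmetry
$$\mathsf T\leftrightarrow\mathsf Y,\quad O_1\leftrightarrow O_2,\quad P\leftrightarrow Q,\quad\mathsf P_1\leftrightarrow\mathsf Q_2,\quad\mathsf P_2\leftrightarrow\mathsf Q_1.$$
It exchanges $h$ and $g$, so it maps $a$ to $b$. Let $B_i$ be the image of $A_i$.

In Model 0, $A_0$ and $B_0$ are disjoint and nonadjacent. So $\emptyset$ is blocking and $\tau=0$. In Model 1, the sets $A_1$, $B_1$ and $\{p\}$ are disjoint and pairwise nonadjacent. So $\{p\}$ is blocking and $\tau=-h_pg_p=-\zeta^2$.

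Now generate node values $U_v$ and the outcome from (9). Replace each of the $6\ell+4$ nodes other than $X_p$ by a block of $d=\lfloor(p-1)/(6\ell+4)\rfloor$ covariates,
$$U_vs_v+(I-s_vs_v^T)Z_v.$$
Here $Z_v$ is standard Gaussian and drawn afresh for each unit. The $s_v$ are independent uniform unit vectors, drawn once as the prior. Any leftover covariates are independent standard Gaussians.

In the enlarged model, the blocks of $a$ and $b$ are $a_vs_v$ and $b_vs_v$, and nonadjacent blocks are uncorrelated. So the blocking sets and effects are unchanged. Note that $\nu/d\to0$.

Let $\mathcal D$ be all the data except the two connector blocks. Its law is the same in both models. It suffices to show that, in each model and given $\mathcal D$, the connector blocks are within total variation $o_P(1)$ of independent standard Gaussian matrices.

**Step 1: The posterior is strongly log-concave.** Let $\Gamma$ be the covariance of $Y$ and the nonconnector nodes. Its eigenvalues lie in $[0.7,1.3]$. From now on, $U_v\in\mathbb R^\nu$ collects the values of node $v$ over all units. Define
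$$R_v=\sum_w(\Gamma^{-1})_{vw}(U_w-EU_w),$$
where the sum includes $Y$ and $X_p$. Let $\phi$ be the joint Gaussian density of these node values, so that $R_v=-\nabla_v\log\phi$.

For a hub or chain node, let $\mathbf X_v\in\mathbb R^{\nu\times d}$ be its observed block, so that $U_v=\mathbf X_vs_v$. Put $G_v=\mathbf X_v\mathbf X_v^T$ and $d'=d-\nu-2$. Given $\mathcal D$, the directions have density proportional to $\phi\prod_v\exp(\|\mathbf X_vs_v\|^2/2)$.

For uniform $s$, the vector $\mathbf X_vs$ has density proportional to $(1-u^TG_v^{-1}u)_+^{d'/2}$. The posterior density of the hidden $U_v$ is therefore proportional to
$$\phi\cdot\prod_ve^{F_v(u_v)},\qquad F_v(u)=\tfrac12\|u\|^2+\tfrac{d'}2\log(1-u^TG_v^{-1}u),\tag{11}$$
on a product of ellipsoids.

We have $G_v=U_vU_v^T+W_v$, where $W_v$ is an independent standard Wishart matrix with $d-1$ degrees of freedom. Put $\beta=C\sqrt{\nu/d}$. By the standard singular value bound (Vershynin, 2018, Theorem 4.6.1) and concentration of $\|U_v\|^2$, the event
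$$\mathcal E=\{\|I-d'G_v^{-1}\|\le\beta\text{ for all }v\}$$
has probability tending to one.

On $\mathcal E$, differentiation gives $\nabla^2F_v\preceq I-d'G_v^{-1}\preceq\beta I$ throughout the domain. So for large $p$, the negative logarithm of (11) has Hessian at least $I/2$. A density with this property satisfies $Ee^{w^T(U-EU)}\le e^{\|w\|^2}$ for all $w$, by the Bakry–Émery and Herbst bounds (Ledoux, 2001, Chapter 5).

**Step 2: The posterior mean decays along the chains.** Let bars denote expectations given $\mathcal D$. The density (11) vanishes on the boundary of its domain, so integration by parts gives
$$\bar R_v=E[\nabla F_v(U_v)\mid\mathcal D],\qquad\nabla F_v(U_v)=U_v-\frac{d'G_v^{-1}U_v}{1-U_v^TG_v^{-1}U_v}.$$
By the Sherman–Morrison formula and rotation invariance,
$$(1-U_v^TG_v^{-1}U_v)^{-1}=1+U_v^TW_v^{-1}U_v=1+\|U_v\|^2/\Xi_v,$$
where $\Xi_v\sim\chi^2_{d-\nu}$ is independent of $U_v$. This variable has mean $1+t_v$ with $t_v=O(\nu/d)$, and variance $O(\nu/d^2)$. Hence
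$$\nabla F_v(U_v)=\big(I-(1+t_v)d'G_v^{-1}\big)U_v+\omega_v,$$
where $E[\|\omega_v\|\mathbf 1_{\mathcal E}]\le C\nu/d\to0$ by Cauchy–Schwarz.

The matrix in parentheses is determined by $\mathcal D$ and has norm at most $C\beta$ on $\mathcal E$. By Markov's inequality, with probability tending to one,
$$\|\bar R_v\|\le C\beta\|\bar U_v\|+1\quad\text{for every chain node }v.\tag{12}$$

A chain node at depth $j\ge2$ has $EU_v=0$. Its neighbors in $\Gamma$ are chain nodes at depth at least $j-1$, and
$$U_v=R_v+\rho\sum_{w\sim v}R_w.$$
Let $\mu_j$ be the largest $\|\bar U_v\|$ over chain nodes at depth at least $j$. Then (12) gives $\mu_j\le C\beta\mu_{j-1}+2$.

We have $\mu_1=O_P(\sqrt\nu)$, and our choice of $\ell$ ensures $\beta^{\ell-1}\sqrt\nu\to0$. So with probability tending to one, $\mu_\ell\le5$, and $\|\bar R_e\|\le2$ at each of the six last nodes $e$.

**Step 3: The connectors look like noise.** Let $\lambda_{ie}$ be the weight joining $O_i$ to the last node $e$. The connector blocks can be generated as
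$$H_is_i^T+\mathbf Z_i,\qquad H_i=\sum_e\lambda_{ie}R_e+\xi_i,\qquad i=1,2.$$
Here the $\mathbf Z_i$ are independent standard Gaussian matrices. The centered Gaussian noise $(\xi_1,\xi_2)$ is independent across units and of everything else. Its covariance is chosen so that each unit's pair $(H_1,H_2)$ has covariance $I_2/8$, which is possible because $|\lambda_{ie}|\le1/100$.

This reproduces the covariance of Step 0, since within each unit $\mathrm{Cov}(R_e,U_v)=\mathbf 1\{e=v\}$.

Condition on $\mathcal D$ in the events of Steps 1 and 2. Since $\|\Gamma^{-1}\|\le2$ and the weights are at most $1/100$, the vector $H=(H_1,H_2)\in\mathbb R^{2\nu}$ satisfies
$$\|\bar H\|\le1,\qquad Ee^{w^T(H-\bar H)}\le e^{\|w\|^2/8}\quad\text{for all }w.\tag{13}$$

Let primes denote independent copies, and put $\varrho_i=s_i^Ts_i'$, $\varrho=\max_i|\varrho_i|$ and $D=\mathrm{diag}(\varrho_1I_\nu,\varrho_2I_\nu)$. The divergence of the connector blocks from pure noise satisfies
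$$1+\chi^2=Ee^{H^TDH'}\le E\exp\big(H^TD\bar H+\varrho^2\|H\|^2/8\big).$$

For fixed $D$, (13) gives $Ee^{2H^TD\bar H}\le e^{3\varrho}$. Averaging (13) over $w\sim\mathcal N(0,\varrho^2I)$ gives
$$Ee^{\varrho^2\|H-\bar H\|^2/2}\le(1-\varrho^2/4)^{-\nu}.$$
Using $\|H\|^2\le2+2\|H-\bar H\|^2$ and Cauchy–Schwarz, we conclude that
$$1+\chi^2\le E\exp(C\varrho+C\nu\varrho^2).$$
The right side tends to $1$, because $\sqrt d\,\varrho$ is uniformly subgaussian and $\nu/d\to0$.

The two data mixtures are therefore within total variation $o(1)$ of each other, while their effects differ by $\zeta^2$. The theorem follows with $\epsilon_\gamma=\zeta^2/2$. ∎
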